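# Network Tight Community Detection with Optimal Error Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Besides communities of "tight" nodes, many networks contain "scattered" nodes that belong to no community. Deng et al. (2024) stated an $O(1/d)$ bound on the co-membership error among tight nodes, for degrees of order $d\gtrsim\log n$ and weakly connected scattered nodes. We give a polynomial-time method with error $\exp\{-(1-o(1))I\}$ for every $d\to\infty$, where $I\asymp d$ is an explicit Chernoff information. There may be linearly many scattered nodes, each with its own unknown connection profile and any degree, and the edge probabilities among them are arbitrary. The method also identifies the scattered nodes, with a second explicit exponent. Minimax lower bounds match both exponents. A counterexample shows that the original algorithm can be inconsistent under the original assumptions.

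## 1. Introduction

Community detection divides a network into groups of nodes with similar connection patterns. Under the stochastic block model (SBM), the best misclassification rate decays exponentially in the degree, with an exponent given by a Chernoff information (Abbe & Sandon, 2015; Zhang & Zhou, 2016). Efficient algorithms reach this rate (Yun & Proutière, 2016; Gao et al., 2017; Liu et al., 2026).

These results need every node to lie in a large block. An account that mails everyone, or a protein that links several modules, lies in none. Deng et al. (2024) call such nodes *scattered* and the others *tight*. Their tight community detection (TCD) algorithm averages the co-membership matrices of sub-sampled spectral clusterings. Their main result, Theorem 4.6, bounds the error of this average on tight pairs by $O(1/d)$. It gives no lower bound and no guarantee for finding the scattered nodes.

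Several other works allow nodes outside the blocks. Cai & Li (2015) recover the tight labels exactly against $O(d)$ arbitrary outliers. Liu & Moitra (2022) and Ding et al. (2025) attain the SBM rate up to an additive term proportional to the corrupted fraction. Hopkins et al. (2026) come within any fixed tolerance of the optimal two-community accuracy when the corrupted fraction is small enough. These adversaries are stronger than our scattered nodes, but the guarantees do not give exponentially small error for linearly many of them.

Closer to our model, Joseph & Yu (2016) allow weak clusters beside strong ones, and Zhao et al. (2019) allow a background group with unspecified internal links. Gaucher et al. (2021) detect sufficiently well-connected outliers. Miao & Li (2023) identify an Erdős–Rényi or configuration-type periphery, with a polynomial error bound and with exact recovery up to unspecified constants. These papers do not determine error exponents.

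In this work, we propose refined tight community detection (RTCD) and prove the following.

- The co-membership error falls from $O(1/d)$ to the optimal $e^{-(1-o(1))I}$, with no upper bound on scattered connectivity (Theorem 4.5). The exponent includes the information in edges to scattered nodes, so it can exceed that of an oracle who deletes them.
- Scattered nodes are identified at an exponential rate (Theorem 4.6). For the three types considered by Deng et al., the exponent is optimal and only the number of communities must be known (Theorems 4.6 and 4.7).
- TCD itself can have error bounded away from zero under its original assumptions (Proposition 4.8).

We borrow edge splitting (Chin et al., 2015; Abbe & Sandon, 2015), greedy clustering with likelihood refinement (Gao et al., 2017), and the use of Grothendieck's inequality (Guédon & Vershynin, 2016). We also use proportional fairness (Kelly, 1997), Hoeffding's (1965) test, a set-growing argument (Yun & Proutière, 2016), and spectral certification of a retained subgraph (Liu & Moitra, 2022). The new ingredients are the convex programs (2) and (4) and their analysis.

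## 2. Model Setup

Let $A$ be the adjacency matrix of an undirected graph on $V$, without loops, whose edges are independent with probabilities $P_{ij}$.

**General stochastic block model (GSBM).** The $N=n+m$ nodes consist of $n$ tight nodes $\mathcal T$ and $m$ scattered nodes $\mathcal S$. Tight nodes have labels $z_i\in[K]$, which define communities $\mathcal T_k$ of sizes $n_k\ge n_{\min}$. For distinct tight nodes, $P_{ij}=B_{z_iz_j}$ with $B=\rho B_0$ and $\rho=\rho_n$. Put $d=n\rho$.

**Profiles.** The *profile* $\theta_j\in[0,1]^K$ of node $j$ is
$$\theta_{jk}=B_{z_jk}\quad(j\in\mathcal T),\qquad \theta_{jk}=\frac1{n_k}\sum_{i\in\mathcal T_k}P_{ij}\quad(j\in\mathcal S).$$
Differences between members of one community are measured by
$$\kappa=\frac1d\max_{i\in\mathcal T}\sum_{s\in\mathcal S}|P_{is}-\theta_{sz_i}|.$$

**Examples.** A scattered node $s$ is *flat* if $P_{is}$ is the same for all $i\in\mathcal T$. The ER, IER and HetD types of Deng et al. are all flat once their independent uniform edge probabilities are integrated out. They have $\kappa=0$ for all parameter values. So do bridge nodes with $P_{is}=\theta_{sz_i}$ for arbitrary individual profiles $\theta_s$.

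**Loss and information.** Let $C^*_{ij}=\mathbb 1\{z_i=z_j\}$. We use the loss of Deng et al.,
$$\mathcal L(C)=\frac2{n(n-1)}\sum_{i\ne j\in\mathcal T}|C_{ij}-C^*_{ij}|.$$
Write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence. For $0<t<1$, let
$$\phi_t(p,q)=-\log\{p^{1-t}q^t+(1-p)^{1-t}(1-q)^t\}.$$
The separation of a profile from the communities, and its least value over flat profiles, are
$$J(\theta)=\min_k\sup_t\sum_ln_l\,\phi_t(B_{kl},\theta_l),\qquad J_0=\min_{\zeta\in[0,1]}J(\zeta\mathbf 1).\tag{1}$$

## 3. Refined Tight Community Detection

RTCD learns the profiles from a small sample of node pairs and tests each node on the remaining pairs. Ties are broken by a fixed rule. If a step is undefined, the output is arbitrary.

**Peeling.** Repeatedly delete a node of largest degree in the remaining graph. Let $W_A(h)$ be the first remaining set that induces maximum degree at most $h$. Let $\hat d\ge16$ be the smallest power of two with $|W_A(\hat d)|\ge N/2$, and set
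$$\omega=\log\hat d,\qquad\tau=1/\omega,\qquad\delta=\omega^{-6},\qquad\eta=(\log\omega)^{-1/2}.$$

**Network sub-sampling.** Sample each pair independently with probability $\tau$. Let $A'$ contain the edges on sampled pairs, and put $A''=A-A'$ and $W=W_{A'}(\hat d)$. Write $e'(R,Q)=\sum_{i\in R,j\in Q}A'_{ij}$, and define $e''$ likewise.

**Intermediate community detection.** For vectors $v=(v_j)_{j\in W}$ in a Euclidean unit ball, put $y_i(v)=(\tau\hat d)^{-1}\sum_{j\in W}A'_{ij}v_j$. Choose $\hat v$ to maximize
$$\sum_{i,j\in W}\log\big(\|y_i(v)-y_j(v)\|^2+\delta\big)\tag{2}$$
within additive error one. No choice of $v$ can spread out a community, while the logarithm makes $\hat v$ separate almost every pair that another choice separates.

Call a node of $W$ a *candidate* if it has at least $\tau^2\hat d$ neighbors in $W$ under $A'$. Place candidate $i$ at $y_i(\hat v)$ and let $r=\sqrt\delta/5$. For $k=1,\dots,K$, choose an unused candidate with the most unused candidates within distance $r$. The unused candidates within distance $2r$ of it form $U_k$. For $j\in W$, put
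$$\hat\theta_{jk}=\min\{1,\ e'(U_k,j)/(\tau|U_k|)\}.$$
Let $\tilde\theta_{jk}$ be $\hat\theta_{jk}$ clipped to $[p_0,1-p_0]$, where $p_0=\tau\hat d/N$.

**Average co-membership matrix construction.** Let $W_i$ consist of those $j\in W\setminus\{i\}$ for which $\{i,j\}$ was not sampled. Set
$$\hat z_i=\arg\max_k\sum_{j\in W_i}\big\{A_{ij}\log\tilde\theta_{jk}+(1-A_{ij})\log(1-\tilde\theta_{jk})\big\}.\tag{3}$$
Replication $\ell$ gives $C^{(\ell)}_{ij}=\mathbb 1\{\hat z_i=\hat z_j\}$. The matrix $\bar C$ is the average of $L$ replications.

**Distinguishing tight nodes from scattered nodes.** Use the first replication. Put $U=\bigcup_kU_k$, $\hat B_{kl}=|U_l|^{-1}\sum_{j\in U_l}\hat\theta_{jk}$ and $x_{il}=e''(i,U_l)/|U_l|$. Unless a level $\hat J$ is supplied, let $\hat J$ be $J_0$ computed from $|U_l|$ and $\hat B$. Define
$$\Lambda_i=\min_k\sum_l|U_l|\,\mathrm{kl}(x_{il},\hat B_{kl}),\qquad Z=\{i:\Lambda_i\le(1-\sqrt\eta)\hat J\}.$$
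A few scattered nodes in $U$ may have enough edges to bring many others into $Z$. To remove these, maximize $\operatorname{tr}H$ over symmetric $N\times N$ matrices $H,G$ such that, for all $i,j$,
$$\begin{aligned}
&0\le H_{ij}\le H_{ii}\le\mathbb 1\{i\in Z\},\qquad0\le G_{ij}\le(\omega\hat d/N)H_{ii},\\
&\textstyle\sum_{j\in U}A''_{ij}(H_{ii}-H_{ij})\le\eta\hat d\,H_{ii},\\
&A''\circ H-G\preceq\hat d^{\,0.9}\operatorname{Diag}(H).
\end{aligned}\tag{4}$$
Here $\circ$ is the entrywise product.

> **Algorithm 1 (RTCD).**
> **Input:** $A$, $K$ and $L\ge1$.
> **Step 1.** Compute $\hat d$.
> **Step 2.** For $\ell=1,\dots,L$, sub-sample, peel, solve (2), cluster and apply (3).
> **Step 3.** Average the co-membership matrices and solve (4).
> **Output:** $\bar C$, $\hat{\mathcal T}=\{i:H_{ii}\ge1/2\}$, and the labels $\hat z$ of the first replication.

**Computational complexity.** Objective (2) is concave in the Gram matrix of $v$. Problem (4) is a semidefinite program, and accuracy $N^{-5}$ in its objective and last two constraints suffices. The running time is thus polynomial in $N$ and $L$.

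## 4. Theoretical Properties

Throughout, $c>0$ is an arbitrarily small fixed constant, unknown to the algorithm.

**Assumption 4.1** (Tight nodes). The number $K\ge2$ is fixed, and $B_0$ is a fixed symmetric matrix with positive entries and distinct rows. Moreover $d\to\infty$, $n_{\min}\ge cn$ and $\max B_{kl}\le1-c$.

Deng et al. also need $d\gtrsim\log n$ and a nonsingular $B_0$. They use $n_{\min}\asymp n$ implicitly in their singular value bound. Our last condition only excludes probabilities tending to one.

**Assumption 4.2** (Edges involving scattered nodes). $\kappa=O(d^{-c})$.

Deng et al. bound every probability involving a scattered node by $\xi=O(\sqrt{\rho/m})$. For $m\le n$ this gives $\kappa\le m\xi/d=O(d^{-1/2})$. Assumption 4.2 restricts neither the profiles nor the probabilities within $\mathcal S$.

**Assumption 4.3** (Number of scattered nodes). We have $m\le n_{\min}$, and at most $(1-c)n_{\min}$ scattered nodes have expected degree above $d^{1-c}$.

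The first part is their assumption. The second follows from their bound on $\xi$, which makes all scattered expected degrees $O(\sqrt d)$ when $m>n_{\min}/2$. Our assumptions therefore cover their setting.

The factor $1-c$ is needed for identification. Consider three equal blocks with probability $a\rho$ within blocks and $b\rho$ between them. Any one block can be read as a set of flat scattered nodes.

**Lemma 4.4.** *Under Assumptions 4.1–4.3, the following holds with probability at least $1-e^{-g_nn}$, for some $g_n\to\infty$. We have $\hat d\asymp d$ and, after renumbering the clusters of a given replication, for all $k$,*
$$|\mathcal T_k\setminus U_k|=O\Big(\frac n{\omega^3}\Big),\quad\sum_{j\in W}|\hat\theta_{jk}-\theta_{jk}|=O\Big(\frac d{\omega^3}\Big),\quad\sum_{j\in U_k}\|\theta_j-B_{k\cdot}\|_1=O\Big(\frac d{\omega^3}\Big).$$

Appendix B.1 proves this lemma. Now let $\mathcal M$ be the set of scattered nodes with expected degree at most $d/c$ and profile in $[c\rho,1-c]^K$. Define
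$$I=\min_{k\ne l}\ \sup_t\sum_{j\in\mathcal T\cup\mathcal M}\phi_t(\theta_{jk},\theta_{jl})\ \asymp\ d.$$
Summing over $\mathcal T$ alone gives the optimal exponent of the SBM without scattered nodes. The terms from $\mathcal M$ are nonnegative.

**Theorem 4.5** (Co-membership). *Under Assumptions 4.1–4.3, for every $L\ge1$,*
$$\mathbb E\,\mathcal L(\bar C)\le e^{-(1-o(1))I}.$$
*The same bound holds for the expected fraction of tight nodes mislabeled by $\hat z$, up to a permutation, and for $\frac2{n(n-1)}\sum_{i\ne j\in\mathcal T}\operatorname{Var}(\bar C_{ij})$. The variance due to sub-sampling satisfies*
$$\frac2{n(n-1)}\sum_{i\ne j\in\mathcal T}\mathbb E\operatorname{Var}(\bar C_{ij}\mid A)\le\frac{e^{-(1-o(1))I}}L.$$
*If $L\le N$ and $n$ is large, then $\mathcal L(\bar C)\le e^{-I/5}$ with probability at least $1-1/(2N)$.*

The proof is in Appendix B.2. The corresponding bounds stated by Deng et al. are $O(1/d)$ and $O(1/(Ld))$. We condition on $A$ to get the factor $1/L$, because replications that share a graph are not independent given only a high-probability event.

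**Theorem 4.6** (Identification). *Let Assumptions 4.1–4.3 hold with $\kappa=0$. Then*
$$\mathbb E|\hat{\mathcal T}\,\triangle\,\mathcal T|\le n\,e^{-(1-o(1))J}$$
*in each of the following cases.*

*(a) All scattered nodes are flat, no row of $B_0$ is constant, $J=J_0$, and the default level $\hat J$ is used.*

*(b) The supplied level is $\hat J=J\asymp d$, and $J(\theta_s)\ge J$ for all $s\in\mathcal S$.*

The proof is in Appendix B.3. In particular, RTCD recovers $\mathcal T$ and all its labels with probability tending to one when $\liminf\min(I,J)/\log n>1$.

**Theorem 4.7** (Optimality). *Fix a model satisfying Assumptions 4.1–4.3 with $\kappa=0$, and let $g=\lceil n/d\rceil$.*

*(a) Suppose all scattered nodes outside $\mathcal M$ are flat. Consider the models obtained by relabeling at most $g$ tight nodes, keeping $B$, the scattered profiles and the probabilities within $\mathcal S$. Every estimator $\hat C$ has $\mathbb E\mathcal L(\hat C)\ge e^{-(1+o(1))I}$ in one of them.*

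*(b) In the setting of Theorem 4.6(a), consider the models obtained by turning at most $g$ tight nodes into flat scattered nodes. Every estimator has $\mathbb E|\hat{\mathcal T}\triangle\mathcal T|\ge ne^{-(1+o(1))J_0}$ in one of them.*

The proof is in Appendix B.4. If $m\le(1-c)n_{\min}$, these nearby models satisfy our assumptions with a smaller $c$, and their exponents differ by $O(1)$. The upper and lower bounds therefore match. Taking flat nodes of small degree shows that Theorem 4.5 is also minimax over the class of Deng et al.

The last result explains why we changed the algorithm. Each TCD replication samples $\tilde N$ rows of $A$ and applies $k$-means to the rows of the matrix of $K$ leading right singular vectors.

**Proposition 4.8.** *Take two equal communities with $B_0=\begin{pmatrix}2&1\\1&2\end{pmatrix}$ and $\rho=\log n/n$. Add two scattered nodes, each joined to every other node with probability $\xi=\sqrt{\rho/2}$. Run TCD with $K=2$, exact $k$-means, any $L$, and $\tilde N/N\to\pi\in(0,1)$. Then $\liminf\mathbb E\mathcal L(\bar C)\ge(1-\pi)^2$.*

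The proof is in Appendix B.5. This model meets all four assumptions of Deng et al., so their Theorem 4.6 needs an extra hypothesis. Their proof treats $\sqrt{N(\rho+\xi)}$ as $O(\sqrt{n\rho})$, which requires $\xi=O(\rho)$.

## 5. Discussion

The results are asymptotic, and the $o(1)$ terms decay slowly. RTCD is also more expensive than TCD, and we have not tested it numerically.

Two theoretical questions remain. First, non-flat scattered nodes outside $\mathcal M$ are tolerated, but $I$ does not credit their information, so the exponent need not be optimal for those instances. Second, we do not treat $\kappa$ of constant order.

## A. Preliminary Notations and Lemmas

### A.1. Details of Notation

Implicit constants depend only on the fixed quantities in the hypotheses, and $n$ is large. An event is *overwhelming* if it fails with probability at most $e^{-g_nn}$ for some $g_n\to\infty$. A number is *negligible* if it is at most $e^{-g_nd}$ for some $g_n\to\infty$. Since $d=O(n)$, overwhelming events fail with negligible probability.

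Put $\varepsilon=d^{-c_0}$ for a sufficiently small constant $c_0>0$. Then $\varepsilon(\log d)^a\to0$ for every fixed $a$.

The *pilot* is the set of sampled pairs together with $A'$. For deterministic $\tau$, the unsampled entries of $A$ remain independent given the pilot, with their original probabilities.

### A.2. Useful Lemmas

**Lemma A.1** (Grothendieck's inequality; see Guédon & Vershynin, 2016). *For a real matrix $M$ and vectors $\|v_j\|\le1$,*
$$\sum_i\Big\|\sum_jM_{ij}v_j\Big\|\le8\max_{R,Q}\Big|\sum_{i\in R,j\in Q}M_{ij}\Big|.$$

**Lemma A.2** (Graph concentration). *Let $X$ be the adjacency matrix of a graph on $n$ nodes with independent edges, and let $\bar d=n\max\mathbb EX_{ij}$. There is an absolute constant $C$ with the following properties.*

*(a) (Bandeira & van Handel, 2016.) For $x\ge0$, $\mathbb P(\|X-\mathbb EX\|>C\sqrt{\bar d}+x)\le ne^{-x^2/C}$.*

*(b) (Le et al., 2017.) For $a\ge1$, the following holds with probability at least $1-n^{-a}$. If deleting all edges at some set of at most $10n/\bar d$ nodes leaves a graph $X^\circ$ of maximum degree at most $\Delta$, then $\|X^\circ-\mathbb EX\|\le Ca^{3/2}(\sqrt{\bar d}+\sqrt\Delta)$.*

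**Lemma A.3** (Finner, 1992). *Let $f_i\ge0$ be functions of independent variables, each variable entering at most two of them. Then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^2)^{1/2}$.*

**Lemma A.4** (Bernoulli estimates). *Let $\mathbb B=[c'\rho,\min(C'\rho,1-c')]$ for constants $c',C'>0$.*

*(a) On $\mathbb B^2$, $\phi_t$ is $O(\rho)$ and $O(1)$-Lipschitz, uniformly in $t$.*

*(b) We have $(1-t)\,\mathrm{kl}(x,p)+t\,\mathrm{kl}(x,q)\ge\phi_t(p,q)\ge0$ and $\phi_{1/2}(p,q)\ge(\sqrt p-\sqrt q)^2/2$.*

*(c) For $x\in[0,\min(C'\rho,1)]$ and $q\in\mathbb B$, changing both arguments by $O(\eta\rho)$ changes $\mathrm{kl}(x,q)$ by $O(\rho\eta\log(1/\eta))$.*

*(d) Let $\mathsf P,\mathsf Q$ be products of at most $N$ Bernoulli laws with parameters $p_j,q_j$. Suppose that, for each $j$, these are equal or both lie in $\mathbb B$. If $I_*=\sup_t\sum_j\phi_t(p_j,q_j)$, then $\sum_a\min\{\mathsf P(a),\mathsf Q(a)\}\ge e^{-I_*-O(\sqrt d)}$.*

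*Proof.* Part (a) follows by differentiation and $\phi_t(p,p)=0$. In (b), the gap in the first inequality is the divergence of $\mathrm{Ber}(x)$ from the normalized geometric mixture of $\mathrm{Ber}(p)$ and $\mathrm{Ber}(q)$. The other inequalities follow from the AM–GM inequality and $-\log u\ge1-u$. For (c), integrate the partial derivatives $\log\frac{x(1-q)}{(1-x)q}$ and $\frac{q-x}{q(1-q)}$.

Part (d) is the tilting argument of Shannon et al. (1967). Discard the equal coordinates and put $\lambda=\log(\mathsf Q/\mathsf P)$. At the maximizing $t\in(0,1)$, let $\mathsf P_t=e^{I_*}\mathsf P^{1-t}\mathsf Q^t$. Under this product law, $\lambda$ has mean zero and variance $O(d)$. Since $\min(\mathsf P,\mathsf Q)\ge\mathsf P_te^{-I_*-|\lambda|}$, Jensen's inequality gives the claim. ∎

## B. Proof of Theoretical Guarantees

### B.1. Proof of Lemma 4.4

**Step 1: edge counts.** For now, let $\tau\in[1/(2\log d),1]$ be deterministic. The count $e'(R,Q)$ is a sum of independent variables in $[0,2]$, with mean $\mu=\tau\sum_{R\times Q}P_{ij}$. By Bernstein's inequality, its deviation is $O(\sqrt{\mu x}+x)$ with probability at least $1-2e^{-x}$.

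Take $x=n\sqrt d$, use $\sqrt{\mu x}\le d^{-1/4}\mu+nd^{3/4}$, and take a union bound over the $4^N$ pairs of sets. With overwhelming probability,
$$|e'(R,Q)-\mu|\le\varepsilon(\mu+\tau nd)\qquad\text{for all }R,Q\subset V.\tag{5}$$
For $R\subset\mathcal T$, the quantity $\tau\sum_{i\in R,j\in Q}\theta_{jz_i}$ differs from $\mu$ by at most $\tau n(\kappa d+1)$. For small $c_0$, (5) therefore also holds with this quantity in place of $\mu$. We work on this event.

**Step 2: peeling.** We claim that, for a large constant $C_0$,
$$|\mathcal T\setminus W_{A'}(h_0)|=O(\varepsilon n)\qquad\text{whenever }h_0\ge C_0\tau d.\tag{6}$$
Put $\gamma=c/4$, and let $\mathcal S_1$ be the set of scattered nodes with expected degree above $d^{1-c}$. Take $h\ge h_0$ and $Q=W_{A'}(h)$. Suppose that $|\mathcal T_k\cap Q|\ge(1-\gamma)n_k$ for all $k$.

The degree bound in $Q$ gives $e'(\mathcal T_k\cap Q,\mathcal S_1\cap Q)\le(1-c)n_kh$. By (5),
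$$\tau\sum_{s\in\mathcal S_1\cap Q}\theta_{sk}\le\Big(\frac{1-c}{1-\gamma}+o(1)\Big)h\le(1-3\gamma+o(1))h.$$
Also $\sum_{j\notin\mathcal S_1}\theta_{jk}=O(d)$. For large $C_0$, it follows that $(1+\varepsilon)\tau\sum_{j\in Q}\theta_{jk}\le(1-2\gamma)h$.

Let $R=(\mathcal T_k\cap Q)\setminus W_{A'}((1-\gamma)h)$. Each node of $R$ has more than $(1-\gamma)h$ neighbors in $Q$, so
$$(1-\gamma)h|R|\le e'(R,Q)\le(1-2\gamma)h|R|+\varepsilon\tau nd.$$
Thus $|R|\le\varepsilon\tau nd/(\gamma h)$.

Apply this at the levels $h=h_0(1-\gamma)^{-j}$, $j\ge1$, descending from a level above $N$. The losses form a geometric series with sum $O(\varepsilon n)$. Hence the supposition on $Q$ persists at every level, and (6) follows.

**Step 3: the degree scale.** Take $\tau=1$. Since $n\ge2N/3$, (6) gives $\hat d=O(d)$. The set $R=\mathcal T\cap W_A(\hat d)$ has at least $N/6$ nodes. By (5), $\hat d|R|\ge e'(R,R)\gtrsim nd$, so $\hat d\asymp d$.

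With overwhelming probability, then, $\hat d$ is one of $O(1)$ deterministic powers of two. We may analyze the algorithm at each of these values and add the resulting risks and failure probabilities. From here through Appendix B.3, we therefore treat $\hat d\asymp d$ and $\tau=1/\omega$ as deterministic.

**Step 4: the embedding.** By (6), $|\mathcal T\setminus W|=O(\varepsilon n)$. The degree bound in $W$ and (5), applied to $(\mathcal T_k\cap W,W)$, give $\tau\sum_{j\in W}\theta_{jk}=O(d)$. Hence
$$\max_{R\subset\mathcal T,\,Q\subset W}\Big|\sum_{i\in R,j\in Q}(A'_{ij}-\tau\theta_{jz_i})\Big|=O(\varepsilon nd).\tag{7}$$
Put $\bar y_k(v)=\hat d^{-1}\sum_{j\in W}\theta_{jk}v_j$. Lemma A.1 gives, simultaneously for all $v$,
$$\sum_{i\in\mathcal T}\|y_i(v)-\bar y_{z_i}(v)\|=O(\varepsilon\omega n).\tag{8}$$

Call $i,j\in W$ *close* if $\|y_i(\hat v)-y_j(\hat v)\|^2\le\delta$. We claim that, for all $v$,
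$$\sum_{i,j\text{ close}}\|y_i(v)-y_j(v)\|\le4\sqrt\delta\,N^2.\tag{9}$$
Since $\|y_i(v)\|\le\omega$ on $W$, we have
$$q_{ij}:=\frac{\|y_i(v)-y_j(v)\|^2+\delta}{\|y_i(\hat v)-y_j(\hat v)\|^2+\delta}\le q_*:=1+4\omega^2/\delta.$$
Mix the Gram matrices of $\hat v$ and $v$ with weights $1-\sigma$ and $\sigma=1/(2q_*)$. The mixture is feasible, and squared distances are linear in the Gram matrix. Near-optimality of $\hat v$ gives
$$1\ge\sum_{i,j}\log(1-\sigma+\sigma q_{ij})\ge\sum_{i,j}\log\{(1-\sigma)(1+\sigma q_{ij})\}\ge\sum_{i,j}(\sigma q_{ij}/2-2\sigma).$$
Thus $\sum q_{ij}\le4N^2+4q_*\le5N^2$. The squared distances under $v$ therefore sum to at most $10\delta N^2$ over close pairs. The Cauchy–Schwarz inequality gives (9).

**Step 5: the clusters.** Let the *core* $\mathcal T_k^\circ$ consist of the candidates in $\mathcal T_k$ within distance $r/2$ of $\bar y_k(\hat v)$. Apply (8) to $\hat v$ and to the scalars $v_j\equiv1$, for which $\bar y_k\gtrsim1$. This gives
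$$|\mathcal T_k\setminus\mathcal T_k^\circ|=O(\varepsilon\omega^4n).$$
By (5), the nodes of $\mathcal S\setminus\mathcal S_1$ have total $A'$-degree $O(\varepsilon\tau nd)$, so only $o(n)$ of them are candidates. Hence at most $(1-c)n_{\min}+o(n)$ candidates lie outside the cores.

For $k\ne l$, some pair in $\mathcal T_k^\circ\times\mathcal T_l^\circ$ is not close. To see this, choose $a$ with $B_{ka}\ne B_{la}$ and take $v=\mathbf 1_{\mathcal T_a\cap W}$. Then $|\bar y_k(v)-\bar y_l(v)|\gtrsim1$. If all these pairs were close, (8) would contradict (9).

Suppose each cluster formed so far contains one core and misses the others. A ball of radius $r$ around a node of an unused core contains that core, which has $(1-o(1))n_{\min}$ nodes or more. So the chosen ball meets an unused core, and the ball of radius $2r$ contains it. If the larger ball met a second core, all pairs between the two cores would be within $5r=\sqrt\delta$, which is impossible.

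By induction, $\mathcal T_k^\circ\subset U_k$ after renumbering. This proves the first bound.

**Step 6: the profiles.** All pairs in $U_k$ are close. Use the triangle inequality through $j\in\mathcal T_k^\circ$, average over $j$, and apply (8) and (9). For all $v$,
$$\sum_{i\in U_k}\|y_i(v)-\bar y_k(v)\|=O(\omega^{-3}n).\tag{10}$$
Let $v_j$ be the sign of $e'(U_k,j)/(\tau|U_k|)-\theta_{jk}$. The average of $y_i(v)-\bar y_k(v)$ over $U_k$ is then at least $\hat d^{-1}\sum_{j\in W}|\hat\theta_{jk}-\theta_{jk}|$. This proves the second bound.

Finally, take $v=\mathbf 1_R$ with $R=\mathcal T_l\cap W$. Then $\bar y_k(v)=|R|B_{kl}/\hat d$, while (7) gives
$$\sum_{j\in W}\big|y_j(v)-|R|\theta_{jl}/\hat d\big|=O(\varepsilon\omega n).$$
Together with (10), this proves the third bound. ∎

### B.2. Proof of Theorem 4.5

Call the pilot *good* if (5) holds and every node lies in at most $\eta N$ sampled pairs. The second condition fails with probability at most $N(e\tau/\eta)^{\eta N}$. Since $\eta\log\omega\to\infty$, a good pilot is an overwhelming event. Condition on a good pilot.

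Nodes outside $W$ have $A'$-degree above $\hat d$, and $e'(\mathcal M,V)=O(\tau nd)$ by (5). Thus $|\mathcal M\setminus W|=O(n/\omega)$.

Fix $i\in\mathcal T_k$, $l\ne k$ and $t\in(0,1)$. Write $p_j=\tilde\theta_{jk}$, $q_j=\tilde\theta_{jl}$ and
$$f_j(x)=x\Big(\frac{q_j}{p_j}\Big)^t+(1-x)\Big(\frac{1-q_j}{1-p_j}\Big)^t.$$
Markov's inequality applied to (3) gives
$$\mathbb P(\hat z_i=l\mid\text{pilot})\le\prod_{j\in W_i}f_j(P_{ij}).$$

The degree bound in $W$ gives $p_j,q_j=O(\omega\rho)$, and $p_0\asymp\rho/\omega$. Hence $q_j/p_j=O(\omega^2)$. Also $(1-p_j)^{-1}\le2$ unless $p_j>1/2$. In that case $\omega\rho\gtrsim1$, so $(1-p_j)^{-1}\le1/p_0=O(\omega^2)$. The slope of $f_j$ is therefore $O(\omega^2)$.

Next, $f_j(\hat\theta_{jk})\le f_j(p_j)+2p_0$. Indeed, undoing the clipping moves mass at most $p_0$ onto a term whose coefficient is at most $1/(1-p_0)$. Consequently,
$$f_j(P_{ij})\le e^{-\phi_t(p_j,q_j)}+u_j,\qquad u_j=2p_0+O(\omega^2)|P_{ij}-\hat\theta_{jk}|.$$
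Lemma 4.4 and Assumption 4.2 give $\sum_{j\in W_i}u_j=O(d/\omega)$.

All but $O(\eta n)$ nodes $j\in\mathcal T\cup\mathcal M$ lie in $W_i$ and satisfy $\|\hat\theta_j-\theta_j\|_\infty\le\rho/\omega$. Clipping does not affect these nodes, and Lemma A.4(a) gives
$$\log f_j(P_{ij})\le-\phi_t(\theta_{jk},\theta_{jl})+O(\rho/\omega+u_j).$$
For every other $j\in W_i$, use $\log f_j(P_{ij})\le u_j$. Each omitted term of the sum defining $I$ is $O(\rho)$. Optimizing over $t$ and summing over $l$ yields
$$\mathbb P(\hat z_i\ne z_i\mid\text{pilot})\le p_*:=e^{-I+O(\eta d)}.$$
Lemma A.4(a,b) gives $I\asymp d$, so $p_*=e^{-(1-o(1))I}$.

Let $S$ count the mislabeled tight nodes in a replication. The loss of that replication is at most $4S/n$, and $\mathcal L$ is convex. This proves the bounds on the expected errors.

For the variance, use $\operatorname{Var}(\bar C_{ij})\le\mathbb E|\bar C_{ij}-C^*_{ij}|$. Given $A$, the replications are independent and identically distributed, so
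$$\mathbb E\operatorname{Var}(\bar C_{ij}\mid A)\le L^{-1}\mathbb E|C^{(1)}_{ij}-C^*_{ij}|.$$

If $I\ge4\log N$, the last assertion follows from Markov's inequality. Otherwise, note that each unsampled pair affects at most two labels. Lemma A.3 gives $\mathbb E(e^S\mid\text{pilot})\le e^{4np_*}$. So $S\le4np_*+3\log N$ in all $L\le N$ replications with probability $1-O(N^{-2})$. On that event,
$$\mathcal L(\bar C)\le16p_*+12\log N/n\le e^{-I/5},$$
because $e^{-I/5}\ge N^{-4/5}$. ∎

### B.3. Proof of Theorem 4.6

**Step 1: preliminary estimates.** In case (a), Lemma A.4(a,b) gives $J_0\asymp d$. In both cases, then, $J(\theta_s)\ge J\asymp d$. By Lemma A.4(a), this forces $\|\theta_s-B_{k\cdot}\|_1\gtrsim\rho$ for all $s\in\mathcal S$ and all $k$.

Put $Y=U\cap\mathcal S$ and $Y'=\bigcup_k(\mathcal T_k\setminus U_k)$. For a good pilot, Lemma 4.4 implies
$$|Y|+|Y'|=O(\omega^{-3}n),\qquad\sum_{s\in Y}\theta_{sk}=O(\omega^{-3}d),\qquad|\hat B_{kl}-B_{kl}|=O(\omega^{-3}\rho).$$
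The function $\phi_t(p,\zeta)$ increases as $\zeta$ moves away from $p$. Hence the minimum in (1) is attained between the smallest and largest entries of $B$, and likewise for $\hat B$. Lemma A.4(a) gives $\hat J=J+O(\eta d)$.

**Step 2: the test.** Condition on a good pilot. Let $U_{il}=\mathcal T_l\cap U_l\cap W_i$, which has $(1-O(\eta))n_l$ nodes. Put
$$x^*_{il}=e''(i,U_{il})/|U_{il}|,\qquad\mathrm{KL}(x\|\theta)=\sum_ln_l\,\mathrm{kl}(x_l,\theta_l).$$
Since $\kappa=0$, the counts $e''(i,U_{il})$ are independent binomials with success probabilities $\theta_{il}$. Therefore
$$\mathbb P(x_i^*=x)\le\exp\{-(1-O(\eta))\,\mathrm{KL}(x\|\theta_i)\}.\tag{11}$$
Only $O(d^K)$ possible values have $\|x\|_\infty=O(\rho)$.

Suppose $\|x_i^*\|_\infty=O(\rho)$ and $e''(i,Y\cup Y')\le3\eta\hat d$. Then $|x_{il}-x^*_{il}|=O(\eta\rho)$, and Lemma A.4(c) gives
$$\Lambda_i=\min_k\mathrm{KL}(x_i^*\|B_{k\cdot})+o(\sqrt\eta\,d).\tag{12}$$
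We also use the following consequence of Chernoff's bound and $\eta\log\omega\to\infty$. A sum of independent indicators with mean $O(\omega^{-2}d)$ exceeds $\eta\hat d/2$ with negligible probability.

Let $i\in\mathcal T_k$. Then $e''(i,Y\cup Y')\le\eta\hat d/2$ except with negligible probability. For a large constant $C$, also $\|x_i^*\|_\infty\le C\rho$ except with probability $e^{-J}$. When both hold, $i\notin Z$ forces $\mathrm{KL}(x_i^*\|B_{k\cdot})\ge J-o(d)$ by (12). So (11) gives
$$\mathbb P\big(i\notin Z\text{ or }e''(i,Y)>\eta\hat d/2\big)\le e^{-J+o(d)}.\tag{13}$$

Now let $F_{\mathcal S}=\{s\in\mathcal S\cap Z:e''(s,Y)\le2\eta\hat d\}$. Membership in $Z$ forces $\|x_s\|_\infty=O(\rho)$, and hence $\|x_s^*\|_\infty=O(\rho)$. If $\|\theta_s\|_\infty>\omega\rho$, this has negligible probability.

Otherwise $e''(s,Y')$ has mean $O(\omega^{-2}d)$. Apart from a negligible event, $s\in F_{\mathcal S}$ and (12) then imply $\mathrm{KL}(x_s^*\|B_{k\cdot})<J$ for some $k$. Lemma A.4(b) gives
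$$\max\{\mathrm{KL}(x_s^*\|B_{k\cdot}),\ \mathrm{KL}(x_s^*\|\theta_s)\}\ge J(\theta_s)\ge J,$$
so $\mathrm{KL}(x_s^*\|\theta_s)\ge J$. By (11),
$$\mathbb E(|F_{\mathcal S}|\mid\text{pilot})\le ne^{-J+o(d)}.\tag{14}$$

**Step 3: a spectral bound.** This step does not condition on the pilot. From now on, adjacency refers to $A''$. We construct $F_1\subset\mathcal T$ such that
$$\big\|(A''-(1-\tau)P)_{\mathcal T\setminus F_1}\big\|\le\hat d^{\,0.9},\tag{15}$$
where the subscript denotes a principal submatrix. The expected fraction of tight nodes in or adjacent to $F_1$ will be negligible.

If $d\ge\log n$, take $F_1=\emptyset$ and use Lemma A.2(a) with $x=d^{0.8}$.

If $d<\log n$, let $F_1$ consist of the tight nodes with more than $\omega d$ tight neighbors. Chernoff's bound shows that $n^{-1}\mathbb E\sum_{i\in F_1}(1+e''(i,\mathcal T))$ is negligible. By Markov's inequality, the size condition in Lemma A.2(b) fails with negligible probability. Apply that lemma with $a=\omega$.

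In both cases (15) fails with negligible probability. When it fails, reset $F_1=\mathcal T$.

**Step 4: a large feasible solution.** Assume the pilot is good. Let $F_0$ consist of the tight nodes that are in or adjacent to $F_1$, or for which the event in (13) occurs. Put $f=|F_0|$, so that
$$\mathbb E[f\,\mathbb 1\{\text{good pilot}\}]\le ne^{-J+o(d)}.$$
Starting from $F_0$, repeatedly add a tight node with more than $\eta\hat d/2$ neighbors in the current set. Let $R$ be the set of tight nodes left outside at the end.

We claim that $|\mathcal T\setminus R|\le\omega f$. This is clear if $f=0$ or $f>n/\omega$. Otherwise, suppose that $f$ nodes get added, and let $Q$ be the set at that moment with $F_1$ removed. Added nodes have no neighbors in $F_1$, so (15) gives
$$f\eta\hat d\le e''(Q,Q)\le2f\hat d^{\,0.9}+O(\rho f^2)=O(fd/\omega).$$
This is a contradiction, and the claim follows.

Every node of $R$ lies in $Z$ and has at most $\eta\hat d$ neighbors in $U\setminus R$. With (15), this shows that $H=\mathbf 1_R\mathbf 1_R^\top$ and $G=(1-\tau)P\circ H$ satisfy (4). The optimum is therefore at least $|R|$.

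**Step 5: feasible solutions put little weight on $\mathcal S$.** Let $(H,G)$ be feasible and put $w=\sum_{s\in\mathcal S}H_{ss}$. For $s\in\mathcal S\setminus F_{\mathcal S}$, either $H_{ss}=0$ or $e''(s,Y)>2\eta\hat d$. The summands in the second line of (4) are nonnegative, so in both cases
$$\sum_{j\in Y}A''_{sj}H_{sj}\ge\eta\hat d\,H_{ss}.$$
Take $u=b\mathbf 1_{\mathcal S}+\mathbf 1_Y$ with $b=\omega^{-3/2}$. Since $A''\circ H$ is entrywise nonnegative,
$$u^\top(A''\circ H)u\ge2b\eta\hat d\,(w-|F_{\mathcal S}|).$$
The first and third lines of (4) bound the same quantity by
$$4\hat d^{\,0.9}w+\frac{\omega\hat d}N\,(b^2N+3|Y|)\,w=O(\omega^{-2}\hat d)\,w.$$
As $\omega^{-2}=o(b\eta)$, we get $w\le2|F_{\mathcal S}|$.

For the optimal solution, Steps 4 and 5 give
$$\sum_i|H_{ii}-\mathbb 1\{i\in\mathcal T\}|=n-\operatorname{tr}H+2w\le|\mathcal T\setminus R|+4|F_{\mathcal S}|.$$
Rounding yields $|\hat{\mathcal T}\triangle\mathcal T|\le2|\mathcal T\setminus R|+8|F_{\mathcal S}|$. Numerical accuracy $N^{-5}$ adds $o(1)$ to the right side, which has no effect on an inequality between integers. Take expectations and use Step 4 and (14). Bad pilots contribute a negligible multiple of $N$. ∎

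### B.4. Proof of Theorem 4.7

We reduce to single-node tests, as in Zhang & Zhou (2016).

(a) Let $(k,l)$ attain the minimum in $I$, and fix $\Gamma\subset\mathcal T_k$ of size $g$. Give the nodes of $\Gamma$ independent uniform labels in $\{k,l\}$.

Fix $i\in\Gamma$ and reveal all other labels. The two remaining hypotheses differ only in row $i$. Their Chernoff information is at most $I+O(g\rho)=I+O(1)$. For $j\in\mathcal T_k\setminus\Gamma$, the entry $C^*_{ij}$ is one under one hypothesis and zero under the other. Lemma A.4(d) therefore gives
$$\mathbb E|\hat C_{ij}-C^*_{ij}|\ge\tfrac12e^{-I-O(\sqrt d)}.$$
Such pairs make up a fraction of order $1/d$ of all tight pairs. The Bayes risk, and hence the maximum risk, is at least $e^{-(1+o(1))I}$.

(b) Let $(k,\zeta)$ attain $J_0$, with $\zeta$ between the extreme entries of $B$. Fix $\Gamma\subset\mathcal T_k$ of size $g$, and make each of its nodes scattered independently with probability $1/2$. A converted node is joined to every other node of the original $\mathcal T$ with probability $\zeta$. It keeps its probabilities to the original $\mathcal S$. All scattered nodes remain flat.

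Given the status of the other nodes, the two hypotheses for $i\in\Gamma$ differ only on pairs joining $i$ to tight nodes. Their Chernoff information is at most $J_0$. By Lemma A.4(d), the expected number of errors is at least
$$\tfrac g2e^{-J_0-O(\sqrt d)}=ne^{-(1+o(1))J_0}.\qquad∎$$

### B.5. Proof of Proposition 4.8

With probability tending to $(1-\pi)^2$, a replication samples neither scattered row. Condition on this event.

The Gram matrix of the two scattered columns has diagonal entries $(1+o_P(1))\pi n\xi$ and off-diagonal entry $O_P(\log n)$. Both singular values of these columns are thus of order $(n\log n)^{1/4}$. The rest of the sampled matrix has norm at most the maximum degree of the tight subgraph, which is $O_P(\log n)$.

By Wedin's theorem (Deng et al., 2024, Lemma A.2), the Frobenius error of the two leading right singular vectors is at most a constant times the ratio of these two quantities, up to an orthogonal transformation. Their $N\times2$ matrix is therefore within $o_P(1)$ of a matrix with two orthonormal rows and all other rows zero.

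For that matrix, isolating one nonzero row has $2$-means cost at most $1$. Any partition whose parts both have at least three nodes costs at least $2-2/3$. The square root of the cost is $1$-Lipschitz in Frobenius norm. So, with probability tending to one, the optimal partition has a part with at most two nodes.

Almost all cross-community pairs are then clustered together, and the loss tends to $1$. Because $C^*$ is binary, $\mathcal L(\bar C)$ equals the average loss of the replications. The claim follows. ∎
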